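\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\calN{{\mathcal N}}
\def\calE{{\mathcal E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Morozov's discrepancy principle for the dynamical systems method
with nonmonotone damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{key words: ill-posed problems, dynamical systems method (DSM),
discrepancy principle, maximal monotone operators, saturation}
Let $F(u)\ni f$ be a solvable equation with a maximal monotone operator in a
Hilbert space, $0\in D(F)$. The flow $\dot u+F(u)+a(t)u\ni f_\delta$, $u(0)=0$,
is stopped when the discrepancy first falls to $C\delta$. We show that this
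rule fails for every damping $a(t)$ decreasing to zero, already for an
injective linear operator. With an explicit nonmonotone damping it yields the
minimal-norm solution for every $C>1$, provided that the solution set is a
point or an affine subspace. For linear selfadjoint problems it is then order
optimal under all H\"older source conditions. A second explicit damping yields
the minimal-norm solution for arbitrary solution sets, if $C$ exceeds an
absolute constant and the discrepancy is tested for $t\geq\delta^{-1/2}$.
In this generality no damping works with $C\leq1.02$.
\end{abstract}

\section{Introduction}\label{S:1}

The subject of this paper is the stopping time in one of the dynamical
systems methods (DSM) proposed by Ramm in \cite{R}.

Let $H$ be a Hilbert space. We write $(\cdot,\cdot)$ for the real part of its
inner product. We want to solve
\begin{equation}\label{e1.1}
F(u)\ni f .
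\end{equation}
Throughout the paper $F$ is a maximal monotone operator, possibly unbounded and
multivalued, $0\in D(F)$, and the set $\calN$ of solutions is not empty. This
set is closed and convex, and $y$ denotes its element of minimal norm. Given
$f_\delta$ with $\|f_\delta-f\|\leq\delta$, one solves the Cauchy problem
\begin{equation}\label{e1.2}
\dot u_\delta+F(u_\delta)+a(t)u_\delta\ni f_\delta,\qquad u_\delta(0)=0 .
\end{equation}
A \emph{damping} $a$ is any nonnegative function which is piecewise $C^1$ on
bounded intervals. Problem \eqref{e1.2} has a unique locally Lipschitz
solution, and this solution stays in $D(F)$ (\cite[Chapter III]{B}). The
solution for exact data is denoted by $u(t)$.

The method of \cite[Section 3]{R} for an equation $Au=g$ with a selfadjoint,
possibly indefinite, operator is
\begin{equation}\label{e1.3}
\dot u=i(A+ia(t))u-ig,\qquad u(0)=0 .
\end{equation}
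This is \eqref{e1.2} with $F=-iA$ and $f=-ig$. Its merit is that it requires
neither $A^\ast A$ nor any inverse operator. In \cite{R} it is stopped a priori.
The discrepancy principle of \cite[Section 8]{R} concerns a different flow,
which contains $(A^\ast A+a(t)I)^{-1}$.

Morozov's principle \cite{M} for \eqref{e1.2} prescribes the stopping time
\begin{equation}\label{e1.4}
t_\delta=\min\{t\geq0:\ d(t)\leq C\delta\},\qquad
d(t):=\dist\big(f_\delta,F(u_\delta(t))\big),
\end{equation}
where $C>1$. The graph of $F$ is sequentially closed in the weak--strong and in
the strong--weak topology. Hence $d$ is lower semicontinuous, and the minimum
exists unless the set is empty. We say that the principle \emph{converges} if
$t_\delta$ exists for all small $\delta$ and
\begin{equation}\label{e1.5}
\lim_{\delta\to0}\ \sup_{\|f_\delta-f\|\leq\delta}\|u_\delta(t_\delta)-y\|=0 .
\end{equation}
Our question is:

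\textit{Can the damping be chosen, independently of the equation and of
$\delta$, so that Morozov's principle converges?}

The known results suggest a negative answer. With a slowly decreasing damping,
\eqref{e1.2} follows the solutions of Lavrentiev's equation
$F(v)+av\ni f_\delta$. For that equation Morozov's principle fails
(\cite[Remark 3]{HR}), and for linear ill-posed problems the error saturates at
the order $\delta^{1/2}$ (\cite{P1}). The usual remedies are to modify the
discrepancy by a resolvent (\cite{PH}, \cite{T}) or to iterate Lavrentiev's
method (see \cite{P2}). Both require inversions. For the flow \eqref{e1.2}
itself, Hoang and Ramm \cite[Theorem 9]{HR} prove convergence when $F$ has a
locally bounded derivative, $a$ decreases slowly, and $C\delta$ is replaced by
$C\delta^\zeta$ with $\zeta<1$.

For exact data, strong convergence of \eqref{e1.2} is studied in \cite{CPS}, and
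residuals of order $1/t$ are obtained in \cite{BN}. Residuals $o(1/t)$ are
obtained in \cite{ZZZ} for a second order flow with a Lipschitz operator. Such
bounds do not settle our question for nonlinear $F$, because close trajectories
need not have close residuals.

The answer turns out to be positive, but the damping must oscillate.
Section~\ref{S:2} shows that no damping decreasing to zero will do.
In Section~\ref{S:3} we construct a smooth damping for which \eqref{e1.3},
stopped by \eqref{e1.4}, has the error $O(\delta^{p/(p+1)})$ whenever
$y\in R(|A|^p)$, $p>0$. In Section~\ref{S:4} we prove that the same damping
gives \eqref{e1.5} for every $C>1$ and every nonlinear $F$ with affine $\calN$.

Our main result is Theorem~\ref{T:4} in Section~\ref{S:5}. For a second damping
and all $C$ above an absolute constant, \eqref{e1.5} holds for every equation
\eqref{e1.1}, provided that the exact trajectory meets no solution other than
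$y$, or that the test \eqref{e1.4} is started at $t=\delta^{-1/2}$. No smoothness
of $F$ and no source condition are needed. Section~\ref{S:6} shows that a
restriction on $C$ is unavoidable in this theorem, whatever the damping.

\section{Decreasing damping does not admit the discrepancy
principle}\label{S:2}

Put
\begin{equation}\label{e2.1}
W(t)=\exp\int_0^ta(s)\,ds,\qquad G(t)=\frac1{W(t)}\int_0^tW(s)\,ds\leq t .
\end{equation}
Let $\mu_t$ be the probability measure on $[0,t]$ which has the mass $1/W(t)$ at
$0$ and the density $\dot W(s)/W(t)$ elsewhere. If $F$ is linear, then $-F$
generates a contraction semigroup and
\begin{equation}\label{e2.2}
u_\delta(t)=\int_0^t\frac{W(t-h)}{W(t)}\,e^{-hF}f_\delta\,dh .
\end{equation}
Set $R_t:=\int e^{-(t-s)F}d\mu_t(s)$, so that $\|R_t\|\leq1$. Integration by
parts gives
\begin{equation}\label{e2.3}
y-u(t)=R_ty,\qquad d(t)=\|R_tf_\delta\|,\qquad
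\|u_\delta(t)-u(t)\|\leq\delta G(t).
\end{equation}

\begin{theorem}\label{T:1}
Let $A$ be the multiplication by $\lambda$ in $L^2(-1,1)$, $F=-iA$, and
$y=\lambda^n$, where $n\geq1$ is an integer. Let $a$ be nonincreasing,
$a(\infty)=0$, and let $C>1$. Then, for some $c>0$, each of the following
statements holds for a suitable sequence of data with $\delta\to0$:

(i) $\|u_\delta(t)-y\|\geq c$ for every $t$ such that $d(t)\leq C\delta$;

(ii) $\|u_\delta(t)-y\|\geq c\sqrt\delta$ for every $t\geq0$.
\end{theorem}

Here $R_t$ is the multiplication by
$r_t(\lambda)=\int e^{i\lambda(t-s)}d\mu_t(s)$. We first bound it from below by
the mass of $\mu_t$ at the two ends of $[0,t]$.

\begin{lemma}\label{L:1}
For each $n\geq1$ there is $c_n>0$ such that, for every damping and every $t$,
\[
\|\lambda^nr_t\|_{L^2(-1,1)}\geq c_n\big[\mu_t(\{0\})+\mu_t([t-1,t])\big].
\]
\end{lemma}

\begin{proof}
Let $k(x)$ be the product of the weight
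$\big(x^{-1}\sin\frac{x}{2n+2}\big)^{2n+2}$ and its monic orthogonal polynomial
of degree $n$. Then $k(x)=O(|x|^{-n-2})$, and the moments of $k$ of order less
than $n$ vanish. The Fourier transform of $k$ is of class $C^n$ and is supported
in $[-1,1]$. Therefore
\[
k(x)=\int_{-1}^1\lambda^nh(\lambda)e^{i\lambda x}d\lambda
\]
with a bounded $h$. Translations preserve this form. For large $x$ one has
$k\geq0$, with zeros more than $1$ apart. So we may assume that $k\geq0$ on
$[0,\infty)$ and $k>0$ on $[0,1]$. It remains to apply the Cauchy inequality to
\[
\int k(t-s)\,d\mu_t(s)=\int_{-1}^1\lambda^nh\,r_t\,d\lambda,\qquad
\int k(s)\,d\mu_t(s)=\int_{-1}^1\lambda^nh\,e^{i\lambda t}\,\overline{r_t}\,d\lambda .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
The function $\eta(t):=1/W(t)+1-e^{-a(t)}$ is nonincreasing and does not exceed
the bracket in Lemma~\ref{L:1}. For fixed $h$ the ratio $W(t-h)/W(t)$ is
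nondecreasing in $t$ and tends to $1$. Hence $G$ increases to $\infty$.

We claim that $\limsup_{t\to\infty}\eta G>0$. Otherwise $aG\to0$, and
$\dot G=1-aG$ gives $G\sim t$. Then $ta(t)\to0$ and $W=O(t^{1/2})$, so that
$\eta G\geq G/W\to\infty$, a contradiction.

Thus there are $t_j\to\infty$ and $c'>0$ such that, with $\tau_j:=G(t_j)$, both
$\|R_ty\|$ and $\|R_tf\|$ are at least $c'/\tau_j$ for $t\leq t_j$. By
\eqref{e2.3},
\begin{equation}\label{e2.4}
d(t)\geq c'/\tau_j-\delta,\qquad
\|u_\delta(t)-y\|\geq c'/\tau_j-\delta\tau_j\qquad(t\leq t_j).
\end{equation}
Take $f_\delta=f+\delta\xi$, where $\xi(\lambda)^2=t_j(1-t_j|\lambda|)_+$, so that
$\|\xi\|=1$. The function $\int e^{i\lambda h}\xi^2d\lambda$ is nonnegative, and
it exceeds $\frac12$ for $0\leq h\leq t_j$. Hence \eqref{e2.2} gives
$(u_\delta(t)-u(t),\xi)\geq\delta\tau_j/2$ for $t\geq t_j$. Also
$|(R_ty,\xi)|\leq t_j^{-3/2}\leq\tau_j^{-3/2}$. Consequently
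\begin{equation}\label{e2.5}
\|u_\delta(t)-y\|\geq\delta\tau_j/2-\tau_j^{-3/2}\qquad(t\geq t_j).
\end{equation}
Statement (i) follows from \eqref{e2.4} and \eqref{e2.5} with
$\delta=c'/((C+2)\tau_j)$, and (ii) follows with $\delta=c'/(2\tau_j^2)$.
\end{proof}

\section{A damping without saturation for linear problems}\label{S:3}

Lemma~\ref{L:1} suggests switching the damping off, smoothly, before one stops.
The stopping time is not known in advance, so we do this each time $t$ doubles.

Let $\beta(\sigma)$ be the probability density on $(0,1)$ proportional to
$\exp\big(-\frac1\sigma-\frac1{1-\sigma}\big)$, and let
$S(\sigma)=\int_0^\sigma\beta$. Put $T_k=2^k-1$, $I_k=[T_{k-1},T_k]$ and
$\ell_k=|I_k|=2^{k-1}$. Define
\begin{equation}\label{e3.1}
a(t)=\frac{k\,\beta(\sigma)}{\ell_k\,(1+kS(\sigma))},\qquad
\sigma=\frac{t-T_{k-1}}{\ell_k},\qquad t\in I_k,\quad k\geq1 .
\end{equation}
This damping is of class $C^\infty$ and vanishes at the points $T_k$. On $I_k$ one
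has $W=k!\,(1+kS(\sigma))$. The numbers $W_k:=W(T_k)=(k+1)!$ satisfy
\begin{equation}\label{e3.2}
1+\sum_{j<k}W_j\ell_j^{-m}=o(W_k\ell_k^{-m})\quad\text{as }k\to\infty,
\text{ for every }m\geq0 .
\end{equation}

\begin{theorem}\label{T:2}
Let $F$ be linear, let $a$ be given by \eqref{e3.1}, and let $C>1$. Then
$t_\delta$ exists for all $\delta>0$, and for every integer $n\geq1$
\begin{equation}\label{e3.3}
\|u_\delta(t_\delta)-y\|+\delta t_\delta\leq
K\inf_{\tau\geq1}\big[\|(I+\tau F)^{-n}y\|+\tau^{-n}\|f\|+\delta\tau\big],
\end{equation}
where $K$ depends only on $n$ and $C$. In particular, if $F=-iA$, $A=A^\ast$, and
$y=|A|^pz$ with any $p>0$, then
\begin{equation}\label{e3.4}
\|u_\delta(t_\delta)-y\|=O(\delta^{p/(p+1)}),\qquad t_\delta=O(\delta^{-1/(p+1)}).
\end{equation}
\end{theorem}

The first term in the bracket is the error of the $n$ times iterated Lavrentiev
method for exact data. The error in \eqref{e3.4} has the optimal order (see
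\cite{EHN}). The operator $R_{T_k}$ is essentially an ergodic average with a
smooth weight, and the fast convergence of such averages is known in dynamics
(\cite{DY}). The second half of the proof is the standard argument for the
discrepancy principle (cf.\ \cite{PH}).

\begin{proof}[Proof of Theorem \ref{T:2}]
Let $b(\tau)=\|(I+\tau F)^{-n}y\|$ and $\calE(\tau)=b(\tau)+\tau^{-n}\|f\|$. The
identity
\[
(I+\tau F)(I+\tau'F)^{-1}=\frac\tau{\tau'}I+
\Big(1-\frac\tau{\tau'}\Big)(I+\tau'F)^{-1}
\]
shows that $b$ is nonincreasing and that $b(\tau')\leq(2\tau/\tau')^nb(\tau)$ for
$\tau'\leq\tau$. By the definition of $R_t$,
\[
W_kR_{T_k}=e^{-T_kF}+\sum_{j=1}^kj\,j!\,e^{-(T_k-T_j)F}Q_j,\qquad
Q_j:=\int_0^1\beta(\sigma)e^{-(1-\sigma)\ell_jF}d\sigma .
\]
Integration by parts yields $\|(\ell_jF)^mQ_j\|\leq\|\beta^{(m)}\|_{L^1}$ for all
$m$. Hence
\[
\|Q_jf\|=\|F(I+\ell_jF)^nQ_j\,(I+\ell_jF)^{-n}y\|
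\leq K\ell_j^{-1}b(\ell_j)\leq K\ell_j^{-n-1}\ell_k^n\,b(\ell_k).
\]
Summing with the help of \eqref{e3.2}, we obtain
\begin{equation}\label{e3.5}
d(T_k)\leq\delta+\|R_{T_k}f\|\leq\delta+K_1\calE(\ell_k)/\ell_k .
\end{equation}
Fix $\tau\geq1$ and take the first $k$ with
$\ell_k\geq\max\{\tau,K_1\calE(\tau)/((C-1)\delta)\}$. Then $d(T_k)\leq C\delta$.
So $t_\delta\leq2\ell_k$, which gives
$\delta t_\delta\leq K(\calE(\tau)+\delta\tau)$.

With $J=(I+\tau F)^{-1}$ one has $y=J^ny+\tau(J+\dots+J^n)f$. Since
$\|R_{t_\delta}f\|\leq(C+1)\delta$, it follows that
$\|R_{t_\delta}y\|\leq b(\tau)+n(C+1)\delta\tau$. Now \eqref{e3.3} follows from
\eqref{e2.3}.

If $y=|A|^pz$ and $n\geq p$, then $b(\tau)\leq\tau^{-p}\|z\|$ by the spectral
theorem. The choice $\tau=\delta^{-1/(p+1)}$ gives \eqref{e3.4}.
\end{proof}

\section{Nonlinear equations with an affine set of solutions}\label{S:4}

\begin{theorem}\label{T:3}
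Assume that $\calN$ is a point or an affine subspace. Let $a$ be given by
\eqref{e3.1}. Then \eqref{e1.5} holds for every $C>1$.
\end{theorem}

We begin with some facts valid for any damping. Put
\[
w=u_\delta-y,\qquad\rho=\|w\|,\qquad\kappa=(w,y),\qquad v=\|\dot u_\delta\| .
\]
Then $\|u_\delta\|^2=\|y\|^2+2\kappa+\rho^2$, and $d\leq v+a\|u_\delta\|$ almost
everywhere. Since $d$ is lower semicontinuous, a continuous upper bound for $d$
which holds almost everywhere on an interval holds on its closure. The
monotonicity of $F$ gives
\begin{gather}
\tfrac12(\rho^2)'+a\rho^2+a\kappa\leq\delta\rho,\label{e4.1}\\
\|u_\delta(t)-u(t)\|\leq\delta G(t),\qquad\|u(t)-y\|\leq\|y\| .\label{e4.2}
\end{gather}
The next estimate is \cite[Lemma 2.2(iv)]{BN}. We include a proof which needs no
regularity of $F$.

\begin{lemma}\label{L:2}
Let $a\in C^1[t_0,t_1]$ and $v_0:=d(t_0)+a(t_0)\|u_\delta(t_0)\|$. Then, for almost
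all $t\in(t_0,t_1)$,
\begin{equation}\label{e4.3}
W^2(t)v^2(t)\leq W^2(t_0)v_0^2-\int_{t_0}^tW^2\dot a\,(\|u_\delta\|^2)'\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Write $U=u_\delta$, and let the subscript $h$ denote the shift of time by $h>0$.
By monotonicity,
\begin{align*}
(\|U_h-U\|^2)'&\leq-2(a_hU_h-aU,U_h-U)\\
&=-(a_h+a)\|U_h-U\|^2-(a_h-a)(\|U_h\|^2-\|U\|^2).
\end{align*}
Comparison with the constant function $U(t_0)$ gives
$\|U(t_0+h)-U(t_0)\|\leq v_0h+o(h)$. Multiply the displayed inequality by
$WW_h/h^2$, integrate, and let $h\to0$.
\end{proof}

Recall that $Z^2\leq c^2+2\int_{t_0}^tgZ$, with $Z,c,g\geq0$, implies
$Z\leq c+\int_{t_0}^tg$. Thus \eqref{e4.3} yields
\begin{equation}\label{e4.4}
W(t)v(t)\leq W(t_0)v_0+\int_{t_0}^tW|\dot a|\,\|u_\delta\|\,ds .
\end{equation}

Both of our dampings come with a partition of $[0,\infty)$ into intervals
$I_k=[T_{k-1},T_k]$ such that
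\begin{equation}\label{e4.5}
W(\infty)=\infty,\qquad G\leq3\cdot2^k\ \text{ on }[0,T_k].
\end{equation}
\emph{In this section and the next, $o(\cdot)$ refers to $k\to\infty$ and is
uniform in $0\leq\delta\leq2^{-k}$ and in $f_\delta$.} In this range
$\|u_\delta\|\leq2\|y\|+3$ on $[0,T_k]$, by \eqref{e4.2}.

\begin{lemma}\label{L:3}
Assume \eqref{e4.5}, and let $\sup_{I_k}d=o(1)$.

(a) One has $u(t)\to y$ as $t\to\infty$, and $\kappa\geq-o(1)$ on $I_k$. If
$\calN$ is affine, then $\kappa=o(1)$ on $I_k$.

(b) Suppose in addition that
\begin{equation}\label{e4.6}
\inf_{I_k}d\leq C_0\delta+o(2^{-k}),
\end{equation}
and let $C>C_0$. Then $t_\delta$ exists for small $\delta$. Consider any sequence
of data with $\delta\to0$ and $t_\delta\to t_\ast\in[0,\infty]$. If
$t_\ast=\infty$, then $u_\delta(t_\delta)\to y$. If $t_\ast<\infty$, then
$u_\delta(t_\delta)\to u(t_\ast)\in\calN$.
\end{lemma}

\begin{proof}
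(a) The argument is that of \cite{CPS}, \cite{BN}. The points $u_\delta(t)$,
$t\in I_k$, are bounded, and $\dist(f,F(u_\delta(t)))=o(1)$. So their weak limit
points as $k\to\infty$ lie in $\calN$. For $z\in\calN$ one has $(z-y,y)\geq0$,
with equality if $\calN$ is affine. This proves the claims about $\kappa$. For
$\delta=0$, inequality \eqref{e4.1} reads $(W^2\rho^2)'\leq-(W^2)'\kappa$. Hence
$\rho\to0$.

(b) Fix $\varepsilon\in(0,1)$ and define $k$ by
$\varepsilon/2<2^k\delta\leq\varepsilon$. For small $\delta$, condition
\eqref{e4.6} provides a point of $I_k$ at which $d\leq C\delta$. So
$t_\delta\leq T_k$, and $\|u_\delta(t_\delta)-u(t_\delta)\|\leq3\varepsilon$ by
\eqref{e4.2}. As $\varepsilon$ is arbitrary, this difference tends to zero. The
claims follow from (a), the continuity of $u$ and the closedness of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
The function $\beta$ satisfies
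\begin{equation}\label{e4.7}
S\beta'\leq\beta^2\leq2\|\beta'\|_\infty S .
\end{equation}
Indeed, $\beta'/\beta$ decreases, so that
$S\beta'/\beta\leq\int_0^\sigma\beta'=\beta$. The second inequality follows by
integrating $(\beta^2)'=2\beta'S'$.

Next, $W\dot a=W''-W'^2/W$ and $(W^2\dot a)'=WW'''-W'W''$. With \eqref{e4.7} this
gives, on $I_j$,
\begin{equation}\label{e4.8}
a\leq Kj\ell_j^{-1},\qquad W|\dot a|\leq KW_j\ell_j^{-2},\qquad
|(W^2\dot a)'|\leq KW_j^2\ell_j^{-3}.
\end{equation}
On $I_k$ one has $W\geq W_k/(k+1)$. So \eqref{e4.4} with $t_0=0$, together with
\eqref{e3.2}, gives $d\leq Kk2^{-k}$ on $I_k$. Thus Lemma~\ref{L:3}(a) applies.

Now take $t_0=0$ and $t\leq T_k$ in \eqref{e4.3}, and write
$(\|u_\delta\|^2)'=2\dot\kappa+(\rho^2)'$. Integrate the term with $\dot\kappa$ by
parts. The function $\kappa$ is bounded on $[0,T_k]$ and is $o(1)$ on $I_k$. By
\eqref{e4.8} and \eqref{e3.2}, this term is $o(W_k^24^{-k})$, and so is $v_0^2$.
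In the other term use $|(\rho^2)'|\leq2\rho v$ and $\rho\leq\|u-y\|+\delta G$.
Arguing as for \eqref{e4.4}, we get
\begin{equation}\label{e4.9}
W(t)v(t)\leq o(W_k2^{-k})+\int_0^{T_k}W|\dot a|\,\|u-y\|\,ds
+\delta\int_0^{T_k}|\dot a|\,WG\,ds .
\end{equation}
The first integral is $o(W_k2^{-k})$, because $u(t)\to y$. In the second,
$(WG)'=W$ and $a(T_k)=0$, so
\[
\int_0^{T_k}|\dot a|\,WG\,ds=W_k-1+2\int_0^{T_k}\dot a_+WG\,ds .
\]
On $I_j$ one has $G\leq2\ell_j$, and \eqref{e4.7} gives
$\dot a\leq\ell_j^{-2}j\beta'(1+jS)^{-2}$. Therefore
\[
\frac1{W_j}\int_{I_j}\dot a_+WG\,ds\leq2\int_0^1\frac{|\beta'|}{1+jS}\,d\sigma
\to0\quad\text{as }j\to\infty .
\]
Hence the second integral in \eqref{e4.9} equals $(1+o(1))W_k$. Letting
$t\uparrow T_k$, we obtain $d(T_k)\leq\delta+o(2^{-k})$. This is \eqref{e4.6} with
$C_0=1$.

It remains to check that $u(t_\ast)\in\calN$ implies $u(t_\ast)=y$. Write
$\calN=y+N$, where $N$ is a closed linear subspace and $y\perp N$. If
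$\xi\in F(x)$, then $(\xi-f,x-y-n)\geq0$ for all $n\in N$, whence $\xi-f\perp N$.
Thus $(Wu)'\perp N$, and $u(t)\perp N$ for all $t$. The only solution orthogonal
to $N$ is $y$.
\end{proof}

\begin{remark}
By \eqref{e4.8}, the damping \eqref{e3.1} tends to zero and satisfies
$\dot a+a^2\in L^1(0,\infty)$. Its integral is infinite. So it differs from the
dampings admitted in \cite[(3.1)]{R} only in that it is not monotone and has
isolated zeros.
\end{remark}

\section{Discrepancy principle for arbitrary maximal monotone
equations}\label{S:5}

If $\calN$ is not affine, the noise can push the trajectory along $\calN$ towards
solutions of larger norm. Then $\kappa$ contributes to the speed in
\eqref{e4.3} while the damping is being switched off. To control this
contribution we switch the damping off slowly, and we do so many times, from
different levels. The monotonicity of $F$ relates different attempts to each
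other, and it will show that they cannot all fail.

Divide $[0,\infty)$ into consecutive intervals $I_1,I_2,\dots$. The interval
$I_k$ consists of consecutive \emph{blocks} with the numbers
$1\leq j\leq\sqrt k$. On the block $j$ we use a local time $s=t+\mathrm{const}$ and
put
\begin{equation}\label{e5.1}
a=\frac{2\tau_j}{s^2},\qquad\frac{\tau_j}k\leq s<L,\qquad
\text{where }L=2^k,\quad\tau_j=e^{-j}L .
\end{equation}
On $I_k$ one has $a\leq\alpha_k:=2k^2e^{\sqrt k}2^{-k}$, so $a(t)\to0$.

\begin{theorem}\label{T:4}
There is an absolute constant $C_0$ with the following property. Let $F$ be
maximal monotone, $0\in D(F)$, and $\calN\neq\emptyset$. Let $a$ be given by
\eqref{e5.1}, and let $C>C_0$. Then $t_\delta$ exists for all small $\delta$, and
every sequence $u_\delta(t_\delta)$ with $\delta\to0$ has a subsequence converging
in norm to a solution of \eqref{e1.1}.

If the exact trajectory $u(t)$ meets no solution other than $y$, then
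\eqref{e1.5} holds. If the minimum in \eqref{e1.4} is taken over
$t\geq\delta^{-1/2}$, then \eqref{e1.5} holds without this condition.
\end{theorem}

Two blocks will be compared by means of the following inequality. Let $\chi$ be
the probability density which is proportional to $\lambda^{-3/2}$ on
$[e^{-18},e^{-13}]$ and vanishes elsewhere.

\begin{lemma}\label{L:4}
Let $w:[\tau,L]\to H$ and $\tilde w:[e^{-37}\tau,L]\to H$ be Lipschitz functions
with $\|w(s)\|,\|\tilde w(s)\|\leq\Delta s$. Let $X$ and $\tilde X$ be the
integrals of $\|w\|^2s^{-3}$ and $\|\tilde w\|^2s^{-3}$ over these intervals. Then
\[
\mathcal I:=\int_\tau^L\!\!\int\big(w'(s)-\tilde w'(\lambda s),\,
w(s)-\tilde w(\lambda s)\big)\chi(\lambda)\,d\lambda\,\frac{ds}{s^2}
\geq\gamma(X-\tilde X)-K\Delta^2,
\]
where $\gamma>0$ and $K$ are absolute constants.
\end{lemma}

\begin{proof}
Put $Z(s,\lambda)=\|w(s)-\tilde w(\lambda s)\|^2\leq4\Delta^2s^2$. Twice the inner
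product in $\mathcal I$ equals
$\partial_sZ+s^{-1}(1-\lambda)\partial_\lambda Z$. Let
$\nu=2\chi-((1-\lambda)\chi)'$, with the derivative taken in the sense of
distributions. This is a finite signed measure on $[e^{-18},e^{-13}]$.
Integration by parts in both variables gives
\[
2\mathcal I=\int_\tau^L\!\!\int Z\,d\nu(\lambda)\,\frac{ds}{s^3}+O(\Delta^2).
\]
Extend $w$ and $\tilde w$ by zero. Then $Z=0$ unless
$e^{-24}\tau\leq s\leq e^{18}L$. So the integration in $s$ can be extended to
$(0,\infty)$ at the cost of another $O(\Delta^2)$.

Let $M(z)=\int\lambda^z\chi\,d\lambda$. Then
\begin{equation}\label{e5.2}
\int\lambda^zd\nu=zM(z-1)+(2-z)M(z).
\end{equation}
Put $m(\theta)=e^{-\theta}w(e^\theta)$ and define $\tilde m$ in the same way. The
squares of their norms in $L^2(\R;H)$ are $X$ and $\tilde X$. Expanding $Z$ and
using \eqref{e5.2} with $z=0$ and $z=2$, we find
\begin{equation}\label{e5.3}
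2\mathcal I=2X+2M(1)\tilde X-2\iint\lambda\,
\big(m(\theta),\tilde m(\theta+\ln\lambda)\big)\,d\theta\,d\nu(\lambda)+O(\Delta^2).
\end{equation}
By Plancherel's theorem, the modulus of the double integral is at most
\[
(X\tilde X)^{1/2}\,\sup_{\omega\in\R}\Big|\int\lambda^{1+i\omega}d\nu\Big| .
\]
For $r=0$ and $r=1$ a direct calculation gives
\[
\frac{|M(r+i\omega)|^2}{M(r)^2}=\frac1{1+4\omega^2}
\Big(1+\frac{\sin^2(5\omega/2)}{\sinh^2(5/4)}\Big)\leq\frac1{1+\omega^2}.
\]
The inequality holds because
$(1+\omega^2)\sin^2(5\omega/2)\leq\frac{29}4\omega^2$ and
$3\sinh^2(5/4)>7.6$. By \eqref{e5.2}, the supremum does not exceed $1+M(1)$.
Since $2(X\tilde X)^{1/2}\leq X+\tilde X$, formula \eqref{e5.3} gives the claim
with $\gamma=(1-M(1))/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:4}]
We verify the assumptions of Lemma~\ref{L:3} in four steps.

\emph{Step 1. Rough bounds.}
On a block, $W$ is proportional to $e^{-2\tau_j/s}$. It grows over the block by a
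factor at least $e^{2-2/e}>3$. Let $s_0=\tau_j/k$. From \eqref{e2.1} and
\eqref{e4.4},
\begin{equation}\label{e5.4}
G(s)\leq s+\frac{W(s_0)}{W(s)}G(s_0),\qquad
d(s)\leq\frac{W(s_0)}{W(s)}d(s_0)+2(2\|y\|+3)\alpha_k .
\end{equation}
Induction over the blocks in the first inequality gives $G\leq2L$ at the ends of
the blocks of $I_k$, and $G\leq3L$ on $I_k$. So \eqref{e4.5} holds, which justifies
the bound on $\|u_\delta\|$ used in the second inequality. Since
$\alpha_{k-1}\leq2\alpha_k$, the same induction gives $d\leq K'\alpha_k$ on $I_k$.
Here and below $K'$ depends only on the equation, while $K$ denotes absolute
constants.

Thus Lemma~\ref{L:3}(a) applies. In particular, there are $\varepsilon_k\to0$,
$\varepsilon_k\geq0$, such that $\hat\kappa:=\kappa+\varepsilon_k\geq0$ on $I_k$.

\emph{Step 2. Estimates on one block.}
Fix an integer $J\geq37$ and let $k\geq(J+37)^2$. A subscript $j\leq J+37$ will
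indicate the restriction of a function to the block $j$ of $I_k$, in local time.
For $s\geq\tau_j$, formulas \eqref{e4.2} and \eqref{e5.4} give
\[
\|w_j(s)\|\leq o(1)+\delta(s+3Le^{2-2k})=\delta s+o(1).
\]
Since $\tau_j\geq e^{-J-37}2^k$, there is $\Delta=\delta+o(2^{-k})$,
$\Delta\geq\delta$, such that
\begin{equation}\label{e5.5}
\|w_j(s)\|\leq\Delta s\quad(\tau_j\leq s\leq L),\qquad
\varepsilon_k\leq\Delta^2\tau_j^2,\qquad j\leq J+37 .
\end{equation}
Define
\[
B_j=\int_{\tau_j}^La_j\hat\kappa_j\,\frac{ds}{s^2},\qquad
X_j=\int_{\tau_j}^L\|w_j\|^2\,\frac{ds}{s^3}.
\]
By \eqref{e4.1}, $a\kappa\leq\delta\rho-\frac12(\rho^2)'$. Divide by $s^2$,
integrate by parts and use \eqref{e5.5}. This gives the first of the bounds
\begin{equation}\label{e5.6}
B_j\leq(j+2)\Delta^2,\qquad X_j\leq j\Delta^2 .
\end{equation}
The second is immediate from \eqref{e5.5}. We shall remove the factor $j+2$ for at
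least one large $j$.

\emph{Step 3. Comparison of blocks.}
Let $j\leq J$, $\tau_j\leq s\leq L$ and $e^{-18}\leq\lambda\leq e^{-13}$. Compare
the time $s$ of the block $j$ with the time $\lambda s$ of the block $j+37$, and
mark the values at the latter time by a tilde. The monotonicity of $F$ gives, for
almost all $(s,\lambda)$,
\begin{equation}\label{e5.7}
(w'-\tilde w',w-\tilde w)+(aw-\tilde a\tilde w,w-\tilde w)
+(a-\tilde a)(\kappa-\tilde\kappa)\leq0 .
\end{equation}
Here $\tilde a=e^{-37}\lambda^{-2}a\leq a/2$. So the second term is at least
$-2a\Delta^2s^2$, and the third is at least
$\frac12a\hat\kappa_j(s)-a\hat\kappa_{j+37}(\lambda s)$. Moreover,
\[
\int_{\tau_j}^La_j\,ds\leq2,\qquad
\int_{\tau_j}^La_j(s)\hat\kappa_{j+37}(\lambda s)\,\frac{ds}{s^2}
\leq e^{37}\lambda^3B_{j+37}\leq\tfrac14B_{j+37}.
\]
Integrate \eqref{e5.7} against $s^{-2}\chi(\lambda)\,ds\,d\lambda$ and apply
Lemma~\ref{L:4}. The result is
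\begin{equation}\label{e5.8}
\tfrac12B_j-\tfrac14B_{j+37}+\gamma(X_j-X_{j+37})\leq K\Delta^2 .
\end{equation}
Sum over $1\leq j\leq J$. By \eqref{e5.6},
\[
\frac14\sum_{j=1}^JB_j\leq KJ\Delta^2+\sum_{j=J+1}^{J+37}
\Big(\frac14B_j+\gamma X_j\Big)\leq KJ\Delta^2 .
\]
Hence there is $j\in[J/2,J]$, depending on the data, for which
$B_j\leq K\Delta^2$.

\emph{Step 4. The discrepancy on the selected block.}
On this block normalize $W=e^{-2\tau_j/s}$ and put $E=\rho^2+2\hat\kappa\geq0$. Then
$\dot E=(\|u_\delta\|^2)'$ and
\[
\mathcal B:=\int_{\tau_j}^LaE\,\frac{ds}{s^2}\leq2\Delta^2+2B_j\leq K\Delta^2 .
\]
The function $(W^2\dot a)'=W^2(12\tau_js^{-4}-16\tau_j^2s^{-5})$ is negative for
$s\leq\tau_j$, and it never exceeds $6as^{-2}$. Apply Lemma~\ref{L:2} from the
beginning of the block and integrate by parts. The boundary term at $s_0$ is
nonpositive, so for almost all $s\geq\tau_j$
\[
e^{-4}v^2(s)\leq e^{-4k}v_0^2+2a(s)E(s)/s+6\mathcal B .
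\]
By Step 1, $e^{-2k}v_0\leq K'e^{-2k}\alpha_k=o(2^{-k})$. By the definition of
$\mathcal B$, one has $aE/s\leq\mathcal B$ on a subset of $[L/e,L]$ of positive
measure. At almost all points of this subset $v\leq K\Delta+o(2^{-k})$ and
$a\leq2e^{2-J/2}2^{-k}$. Therefore
\[
\inf_{I_k}d\leq C_0\delta+\big(K'e^{-J/2}+o(1)\big)2^{-k},
\]
where $C_0$ is absolute. Since $J$ is arbitrary, \eqref{e4.6} holds.

Lemma~\ref{L:3}(b) now gives all the assertions about the rule \eqref{e1.4}. The
point of $I_k$ used in its proof lies beyond
$T_{k-1}\geq2^{k-2}\geq\varepsilon/(8\delta)$, and this exceeds $\delta^{-1/2}$ for
small $\delta$. So the same proof applies to the rule restricted to
$t\geq\delta^{-1/2}$, for which always $t_\ast=\infty$.
\end{proof}

\section{The constant $C$ cannot be close to $1$}\label{S:6}

We now ask whether a better damping could give the conclusion of
Theorem~\ref{T:4} for every $C>1$. It could not.

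\begin{theorem}\label{T:5}
There exist an equation \eqref{e1.1}, whose solution set is a half-plane, and a
sequence of data $f_\delta$, $\delta\to0$, such that the following holds for every
damping. The exact trajectory does not meet $\calN$. If, along a subsequence,
times $t=t(\delta)$ are chosen so that $u_\delta(t)\to y$, then
\begin{equation}\label{e6.1}
\liminf d(t)/\delta\geq\sqrt{25/24}>1.02 .
\end{equation}
In particular, \eqref{e1.5} fails for $C\leq1.02$.
\end{theorem}

We couple a gradient flow to a transport equation on a half-line, as in the
dilation theory of dissipative operators (\cite{LP}). The half-line stores what the
gradient flow dissipates, and the stored part remains in the discrepancy.

\begin{proof}[Proof of Theorem \ref{T:5}]
\emph{Step 1. An auxiliary function.}
Let $\vartheta=e^{i\pi/3}$. For $\ell\geq0$ and $\kappa\in\R$ put
\[
\psi=\begin{cases}\ell^{1+\vartheta}\kappa^{-\vartheta},&\kappa>\ell,\\
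(1+\vartheta)\ell-\vartheta\kappa,&\kappa\leq\ell,\end{cases}
\qquad
\Phi=|\psi|^2=\begin{cases}\ell^3/\kappa,&\kappa>\ell,\\
3\ell^2-3\ell\kappa+\kappa^2,&\kappa\leq\ell.\end{cases}
\]
Let $r=\ell/\kappa$ in the first region and $r=1$ in the second, and let
$P=-\Phi_\kappa$. The functions $\psi$, $\Phi_\ell$ and $P$ are continuous and
positively homogeneous of degree $1$. One checks in each region that
$\Phi_\ell\geq0$ and
\begin{equation}\label{e6.2}
0\leq P\leq r\Phi_\ell,\qquad\Phi_\ell\leq3\sqrt{\ell P}+3P,\qquad
|\psi|\leq\ell+\Phi_\ell .
\end{equation}
For $\ell>0$ one has $\psi\in C^1$, $\Phi\in C^2$, and
\[
\tfrac12d^2\Phi=|d\psi|^2=r\,(3\,d\ell^2-3r\,d\ell\,d\kappa+r^2d\kappa^2),\qquad
d\Phi_\ell=3r\,(2\,d\ell-r\,d\kappa).
\]
With $Y=2\,d\ell-r\,d\kappa$, the quadratic form equals
$r(d\ell^2-Y\,d\ell+Y^2)$. Hence
\begin{equation}\label{e6.3}
|d\psi|^2\geq\tfrac13|d\ell|\,|d\Phi_\ell|,\qquad|d\psi|^2\geq\tfrac34r\,d\ell^2 .
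\end{equation}
Integration along a segment shows that, for any two points of the half-plane,
\begin{equation}\label{e6.4}
\big(\nabla\Phi(p_1)-\nabla\Phi(p_2)\big)\cdot(p_1-p_2)\geq2|\psi(p_1)-\psi(p_2)|^2 .
\end{equation}

\emph{Step 2. The operator.}
Let $H=l^2\times\R\times\R\times L^2(0,\infty;\C)$, with elements
$u=(x,q,\zeta,z)$, where $l^2$ is the real sequence space. Substitute
\[
\ell=\Big(\sum_jx_j^2/j^2\Big)^{1/2},\qquad\kappa=q-1
\]
into $\Phi$ and $\psi$. Then $\Phi$ becomes a continuous convex function
$\Psi(x,q)$, whose subgradients are $(\Phi_\ell\eta,-P)$ with
$\eta\in\partial\ell(x)$. Since $\Phi_\ell\geq0$ and $\ell$ is convex, inequality
\eqref{e6.4} remains true for $\partial\Psi$.

Let $\Pi:\C\to\C$ fold the plane along the perpendicular bisector of
$[0,\vartheta]$, onto the side containing $0$. The map $\Pi$ is nonexpansive, it is
the identity on the disc of radius $\frac12$ about $0$, and $\Pi(\vartheta)=0$. Put
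$h(x,q)=2\Pi(\psi)$ and
\[
F(u)=\partial\Psi(x,q)\times\{0\}\times\{z'\},\qquad
D(F)=\{u:\ z\in H^1(0,\infty),\ z(0)=h(x,q)\}.
\]
One has $(z_1'-z_2',z_1-z_2)=-\frac12|h_1-h_2|^2\geq-2|\psi_1-\psi_2|^2$. So $F$ is
monotone by \eqref{e6.4}. It is maximal because $I+F$ is onto: one first finds
$(x,q)$, and then solves an equation $z+z'=\varphi$ with the prescribed value
$z(0)$. Also $0\in D(F)$, because $\psi(0,-1)=\vartheta$.

Take $f=0$. Then $\calN=\{x=0,\ q\geq1,\ z=0\}$ and $y=(0,1,0,0)$. On the exact
trajectory $x=0$ and $\dot q+aq=2(1-q)_+$. Hence $q<1$ there for all $t$.

\emph{Step 3. The noisy trajectory.}
Let $\varepsilon=1/j$ and $b=\varepsilon^3$. Let $f_\delta$ have the components $b$ in
the coordinates $x_j$ and $\zeta$, and no others, so that $\delta=\sqrt2\,b$. If
$x_i\neq0$, the $i$th component of a subgradient of $\Psi$ has the sign of $x_i$.
Therefore $x_i=0$ for $i\neq j$ and $x_j\geq0$ along $u_\delta$. So
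$\ell=\varepsilon x_j$. With $g:=\varepsilon\Phi_\ell$,
\begin{equation}\label{e6.5}
(Wx_j)'\geq W(b-g),\qquad(Wq)'=WP,\qquad\zeta=bG .
\end{equation}
Fix $t$ and put $\omega(s)=W(s)/W(t)$. Solving the transport equation, we see that
the value of $z(t)$ at the point $t-s$ is $\omega(s)h(s)$, for $0\leq s\leq t$. Thus
\begin{equation}\label{e6.6}
d^2(t)\geq(b-g(t))_+^2+P^2(t)+b^2+\calE,\qquad
\calE:=\int_0^t|(\omega h)'|^2ds .
\end{equation}

\emph{Step 4. A lower bound for $\calE$.}
Suppose that $u_\delta(t)\to y$ along a subsequence, to which $o(\cdot)$ now
refers. We may assume that $d(t)\leq2b$. Then $P(t)\leq2b$, $x_j(t)\to0$,
$q(t)\to1$ and $bG(t)\to0$. By \eqref{e6.2},
\[
g(t)\leq3\sqrt{b\,x_j(t)P(t)}+3\varepsilon P(t)=o(b).
\]
Let $[s_1,t]$ be the largest interval ending at $t$ on which $g\leq b/2$ and
$\omega\geq\frac12$. Since $g(0)=3\varepsilon>b/2$, one of these two inequalities is
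an equality at $s_1$.

On $[s_1,t]$ one has $G\leq2G(t)$. So \eqref{e4.2} gives $x_j=o(1)$ and
$q\leq1+o(1)$ there. By \eqref{e6.2}, $\psi=o(1)$, and hence $h=2\psi$. By
\eqref{e6.5}, $(\omega x_j)'\geq b/4$. In particular $\ell>0$ on $(s_1,t]$. Apply
\eqref{e6.3} along the curve $(\omega\ell,\omega\kappa)$, and use homogeneity and
the bound $P\leq r\Phi_\ell\leq r\varepsilon^2/2$. This gives
\[
|(\omega h)'|^2\geq\frac b3\,|(\omega g)'|,\qquad
|(\omega h)'|^2\geq3r\varepsilon^2\,\frac{b^2}{16}\geq\frac38\,b^2P .
\]
If $g(s_1)=b/2$, the first inequality yields $\calE\geq(\frac1{12}-o(1))b^2$. If
$\omega(s_1)=\frac12$, then \eqref{e6.5} gives
\[
\int_{s_1}^tP\,ds\geq\int_{s_1}^t\omega P\,ds=q(t)-\tfrac12q(s_1)\geq\tfrac12-o(1),
\]
and the second inequality yields $\calE\geq(\frac3{16}-o(1))b^2$. In both cases
\eqref{e6.6} implies
\[
d^2(t)\geq\big(2+\tfrac1{12}-o(1)\big)b^2=\big(\tfrac{25}{24}-o(1)\big)\delta^2 ,
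\]
which is \eqref{e6.1}.
\end{proof}

\begin{remark}
Let $C_\ast$ be the infimum of the constants $C$ for which some damping gives the
conclusions of Theorem~\ref{T:4} for all equations \eqref{e1.1}.
Theorems~\ref{T:4} and~\ref{T:5} show that $1.02<C_\ast<\infty$. For affine solution
sets the corresponding threshold is $1$, by Theorem~\ref{T:3}. We have not
determined $C_\ast$. The constant $C_0$ produced by our proof is large, and we have
not tried to optimize it.
\end{remark}

\end{document}
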